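\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\R^n}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{{\bar x}}
\newcommand{\bw}{{\bar w}}
\newcommand{\csd}{\bar\partial}
\newcommand{\hcsd}{\bar\partial^\infty}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[A Short Convergence Proof for Gradient Sampling]
{A Short Convergence Proof for Gradient Sampling on Directionally
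Lipschitz Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Burke and Lin on
the convergence of gradient sampling for directionally Lipschitz
functions. The proof approximates only one Clarke subgradient, that of
least norm, and it is deterministic once the normalized samples are known
to be dense. It needs no subdifferential calculus or nonsmooth mean value
theorem, and it yields the locally Lipschitz case by the same argument.
An example shows that the stationarity of cluster points can fail without
the directional Lipschitz property.
\end{abstract}

\maketitle

\section{Introduction}

The gradient sampling (GS) algorithm of Burke, Lewis and Overton
\cite{BLO05} minimizes a nonsmooth function by a line search along the
negative of the shortest convex combination of gradients sampled near the
current iterate. For locally Lipschitz objectives, its convergence theory
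was developed in \cite{BLO05} and sharpened by Kiwiel \cite{Kiw07}; see
the survey \cite{BCLOS20}. Burke and Lin \cite[Theorem 5]{BL21} carried
the theory over to Rockafellar's directionally Lipschitz functions
\cite{Roc79b,Roc80}, whose Clarke subdifferentials may be empty or
unbounded. Their theorem says that, almost surely, an infinite run with
bounded objective values either has only stationary cluster points or
converges to a point where steepest descent is degenerate. We know of no
other proof of this result. Later analyses such as \cite{BCM25,BCZ26}
concern locally Lipschitz objectives.

This note gives a simpler proof. The argument of \cite{BL21} represents
the whole subdifferential by nearby gradients, building on \cite{BLO02}.
It then controls unbounded convex combinations of gradients, bounds the
stepsize by an approximate mean value theorem, and quotes Kiwiel's theorem
for the Lipschitz case. All four steps can be omitted. If the algorithm
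stalls at a point $\bx$, then along a subsequence the samples collapse to
$\bx$, even though the sampling radius stays fixed. At a nondegenerate
point, the subsequence can be chosen so that the search directions
converge to the direction of steepest descent. A fixed stepsize then
passes the line search, and this rules out stalling. Apart from elementary
convexity and probability, we use only Fubini's theorem and Lebesgue's
inequality $\int_0^t\varphi'\le\varphi(t)-\varphi(0)$ for nondecreasing
$\varphi$.

One point about the statement needs care. The directional Lipschitz
property is the subject of \cite{BL21} and is used there, through
\cite[Lemma 6]{BL21}, to show that cluster points are stationary. However,
it is not among the displayed hypotheses of \cite[Theorem 5]{BL21}. We
assume it only for that conclusion, and only at the cluster point in
question. Example~\ref{ex:needed} shows that the conclusion is false if
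the assumption is dropped.

Several ingredients are borrowed. The division of the proof into two
cases, and the use of a summability estimate to confine the iterates, come
from \cite{Kiw07}. The open set of good samples comes from
\cite[Lemma 3.2]{BLO05}. Lemma~\ref{lem:slope} is Rockafellar's, and the
use of Fubini's theorem in Lemma~\ref{lem:least} adapts
\cite[Theorem 2.5.1]{Cla83} and \cite[Theorem 5.2]{BLO02}. Arguing from a
dense sequence of trial directions is familiar in direct search
\cite{AD06}, where it has also been applied to directionally Lipschitz
functions \cite{VC12}.

Section~\ref{sec:prelim} fixes notation and proves three lemmas.
Section~\ref{sec:GS} contains the algorithm, the convergence theorem and
the example. Section~\ref{sec:remarks} closes with some comments.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We follow \cite{RW98,BL21}. The closed Euclidean unit ball is $\bB$, and
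$B_r(x)$ is the open ball of radius $r$ about $x$. The polar of a cone $K$
is $K^*:=\{w\mid \ip{v}{w}\le0\ \forall\,v\in K\}$. If $w\in\intr K^*$,
then $\ip{v}{w}<0$ for every nonzero $v\in K$.

Throughout, $f:\Rn\to\R$ is continuous and
$E:=\{(x,\mu)\mid f(x)\le\mu\}$ is its epigraph. A vector $y$ is a
\emph{regular normal} to $E$ at $e\in E$ if
$\ip{y}{e'-e}\le o(\norm{e'-e})$ for $e'\in E$. For instance, if $e$ is a
nearest point of $E$ to $q$, then $q-e$ is a regular normal at $e$,
because $2\ip{q-e}{e'-e}\le\norm{e'-e}^2$ for $e'\in E$.

Fix $\bx\in\Rn$ and put $\bar e:=(\bx,f(\bx))$. The \emph{Clarke normal
cone} $N$ at $\bar e$ is the closed convex hull of all limits of regular
normals at points of $E$ tending to $\bar e$. The \emph{Clarke
subdifferential} and \emph{Clarke horizon subdifferential} are
\[
\csd f(\bx):=\{v\mid (v,-1)\in N\},\qquad
K:=\hcsd f(\bx):=\{v\mid (v,0)\in N\}.
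\]
Normals to an epigraph have nonpositive last coordinate. Hence every
element of $N$ either has the form $(v,0)$ with $v\in K$, or is a positive
multiple of $(v,-1)$ with $v\in\csd f(\bx)$. We write
\[
\sigma(w):=\sup\{\ip{v}{w}\mid v\in\csd f(\bx)\},
\]
with $\sup\emptyset=-\infty$. The symbols $N$, $K$ and $\sigma$ always
refer to the point $\bx$ under discussion.

\subsection{Directionally Lipschitz Functions}
We work with the inequality
\begin{equation}\label{eq:slope}
f(z+tw)\le f(z)+ta\qquad\forall\,z\in B_\delta(\bx),\ t\in[0,\delta].
\end{equation}
For continuous functions, \cite[Definition 1]{BL21} reads as follows.

\begin{defn}[Directionally Lipschitz Functions]\label{def:DL}
The function $f$ is \emph{directionally Lipschitz at $\bx$} if there are a
unit vector $u$, $a\in\R$ and $\delta>0$ such that \eqref{eq:slope} holds
for all $w\in B_\delta(u)$. It is \emph{directionally Lipschitz} if this
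is so at every point.
\end{defn}

The first lemma is Rockafellar's description of the interior of the Clarke
tangent cone \cite{Roc79a,Roc80}, written for an epigraph. We include a
proof, using a distance estimate that is standard in the theory of flow
invariance \cite[Chapter 4]{CLSW98}.

\begin{lem}[Uniform Slopes]\label{lem:slope}
Let $a\in\R$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \eqref{eq:slope} holds for some $\delta>0$, then $w\in K^*$ and
$\sigma(w)\le a$.
\item If $\bw\in\intr K^*$ and $\sigma(\bw)<a$, then there is a $\delta>0$
such that \eqref{eq:slope} holds for all $w\in B_\delta(\bw)$. In
particular, $\ip{\nabla f(z)}{\bw}\le a$ at every point of
differentiability $z\in B_\delta(\bx)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For each $e\in E$ near $\bar e$ we have $e+t(w,a)\in E$ for
$t\in[0,\delta]$. So $\ip{y}{(w,a)}\le0$ for every regular normal $y$ at
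such a point, and therefore for every $y\in N$. Apply this to $y=(v,0)$
and to $y=(v,-1)$.

(b) By hypothesis, $\bar h:=(\bw,a)$ satisfies $\ip{y}{\bar h}<0$ for
every nonzero $y\in N$. Hence there is an $r>0$ such that $\ip{y}{h}\le0$
whenever $h\in B_r(\bar h)$ and $y$ is a regular normal at a point of
$E\cap B_r(\bar e)$. Otherwise, normalizing and passing to a limit would
give a unit vector $y\in N$ with $\ip{y}{\bar h}\ge0$.

If $q\in B_{r/2}(\bar e)$, then a nearest point $e$ of $E$ to $q$ lies in
$B_r(\bar e)$. Thus, for $h\in B_r(\bar h)$ and $s\ge0$,
\[
\dist(q+sh\mid E)^2\le\norm{q-e+sh}^2\le\dist(q\mid E)^2+s^2\norm{h}^2.
\]
Choose $\delta\in(0,r)$ so small that, for $z\in B_\delta(\bx)$,
$w\in B_\delta(\bw)$, $t\in[0,\delta]$ and $h:=(w,a)$, the segment from
$q_0:=(z,f(z))$ to $q_0+th$ lies in $B_{r/2}(\bar e)$. Applying the
estimate $j$ times along this segment with $s=t/j$ gives
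$\dist(q_0+th\mid E)^2\le t^2\norm{h}^2/j$. Since $j$ is arbitrary and $E$
is closed, $q_0+th\in E$. This is \eqref{eq:slope}.
\end{proof}

\begin{lem}[Gradients near a Nonstationary Point]\label{lem:away}
Let $f$ be directionally Lipschitz at $\bx$, with $0\notin\csd f(\bx)$.
Then there are $c,\delta>0$ such that every convex combination of
gradients of $f$ at points of $B_\delta(\bx)$ has norm at least $c$.
\end{lem}

\begin{proof}
Separating $(0,-1)$ from $N$ gives $(w_0,a_0)\in N^*$ with $a_0<0$. Thus
$w_0\in K^*$ and $\sigma(w_0)\le a_0$. By Lemma~\ref{lem:slope}(a), the
vector $u$ of Definition~\ref{def:DL} satisfies $u\in\intr K^*$ and
$\sigma(u)<\infty$. For small $s>0$, the vector $\bw:=w_0+su$ therefore
lies in $\intr K^*$ and has $\sigma(\bw)<0$. Take $a\in(\sigma(\bw),0)$.
By Lemma~\ref{lem:slope}(b), all gradients near $\bx$ lie in the closed
convex set $\{v\mid\ip{v}{\bw}\le a\}$, which excludes the origin.
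\end{proof}

\subsection{Steepest Descent Directions}
The next condition is the one introduced by Burke and Lin
\cite[(11)]{BL21}, except that we allow $p=0$.

\begin{defn}[Nondegenerate Points]\label{def:nondeg}
The point $\bx$ is \emph{nondegenerate} if $\csd f(\bx)\ne\emptyset$ and
$p:=\proj_{\csd f(\bx)}(0)$ satisfies $-p\in\intr K^*$.
\end{defn}

\begin{rem}\label{rem:lip}
If $f$ is Lipschitz near $\bx$, then $\bx$ is nondegenerate. Indeed,
Lemma~\ref{lem:slope}(a) gives $K^*=\Rn$. If $\csd f(\bx)$ were empty,
then Lemma~\ref{lem:slope}(b) with $\bw=0$ and $a=-1$ would give
$f(\bx)\le f(\bx)-\delta$.
\end{rem}

At a nondegenerate point, the projection theorem gives
$\sigma(-p)=-\norm{p}^2$. So, by Lemma~\ref{lem:slope}(b), for every $s>0$
there is a neighborhood of $\bx$ on which
\begin{equation}\label{eq:half}
\ip{\nabla f(z)}{p}\ge\norm{p}^2-s
\quad\text{whenever $\nabla f(z)$ exists.}
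\end{equation}
The following is the only approximation result that we need.

\begin{lem}[The Least Norm Subgradient]\label{lem:least}
Let $f$ be differentiable on an open set $\cD$ of full measure, and let
$\bx$ be nondegenerate. Then
\[
p\in\cl\conv\nabla f(\cD\cap B_r(\bx))\qquad\forall\,r>0.
\]
\end{lem}

\begin{proof}
If this fails for some $r$, then separation and scaling give a vector $u$
with $\ip{\nabla f(z)}{u}\le\ip{p}{u}-2$ on $\cD\cap B_r(\bx)$. By
Lemma~\ref{lem:slope}(b) with $\bw=-p$, we can fix $s>0$ so small that
$w:=-p+su$ satisfies \eqref{eq:slope} with $a=1$ and some $\delta>0$. By
\eqref{eq:half}, all $z\in\cD$ near $\bx$ satisfy
\[
\ip{\nabla f(z)}{w}\le-\norm{p}^2+s+s(\ip{p}{u}-2)=\ip{p}{w}-s=:b.
\]
After shrinking $\delta$, it follows that for each $z\in B_\delta(\bx)$
the function $\varphi(t):=t-f(z+tw)$ is nondecreasing on $[0,\delta]$,
with $\varphi'(t)\ge1-b$ whenever $z+tw\in\cD$. By Fubini's theorem, for
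almost every $z$ we have $z+tw\in\cD$ for almost every $t$. For such $z$,
Lebesgue's inequality gives $\varphi(t)-\varphi(0)\ge t(1-b)$, that is,
\[
f(z+tw)\le f(z)+tb\qquad\forall\,t\in[0,\delta].
\]
By continuity this holds for all $z\in B_\delta(\bx)$. Now
Lemma~\ref{lem:slope}(a) yields
$\ip{p}{w}\le\sigma(w)\le b=\ip{p}{w}-s$, a contradiction.
\end{proof}

\section{The Gradient Sampling Algorithm}\label{sec:GS}

The standing hypothesis is that of \cite{BL21}:
\begin{center}\it
$\cH$: $f:\Rn\to\R$ is continuous, and it is $C^1$ on an open set $\cD$
of full measure.
\end{center}
The algorithm is also that of \cite{BL21}, with both termination
tolerances equal to zero as in \cite[Theorem 5]{BL21}.

\medskip
\noindent\rule{\textwidth}{1pt}

\noindent{\bf The GS Algorithm}

\noindent\rule{\textwidth}{1pt}

\noindent{\bf Initialization:} Choose a point of differentiability $x^0$,
numbers $\eps_0,\nu_0>0$, an integer $m\ge n+1$, and
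$\beta,\gamma,\theta_\eps,\theta_\nu\in(0,1)$.

\noindent{\bf For $k=0,1,2,\dots$ do}
\begin{enumerate}[label=(\roman*)]
\item Draw $\omega^k=(\omega^{k,1},\dots,\omega^{k,m})$ uniformly from
$\bB^m$, independently of the past, and put
$x^{k,i}:=x^k+\eps_k\omega^{k,i}$.
\item Stop if some $x^{k,i}\notin\cD$.
\item Let $g^k$ be the element of least norm in
\[
\conv\{\nabla f(x^k),\nabla f(x^{k,1}),\dots,\nabla f(x^{k,m})\}.
\]
\item Stop if $\nabla f(x^k)=0$.
\item If $\norm{g^k}\le\nu_k$, take a \emph{null step}: put
$\nu_{k+1}:=\theta_\nu\nu_k$, $\eps_{k+1}:=\theta_\eps\eps_k$, $t_k:=0$
and $x^{k+1}:=x^k$, and begin the next iteration.
\item Otherwise put $\nu_{k+1}:=\nu_k$, $\eps_{k+1}:=\eps_k$ and
$d^k:=-g^k/\norm{g^k}$. Let $t_k$ be the largest
$t\in\{1,\gamma,\gamma^2,\dots\}$ with
\[
f(x^k+td^k)<f(x^k)-\beta t\norm{g^k}.
\]
\item Put $x^{k+1}:=x^k+t_kd^k$ if $f$ is differentiable there. If it is
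not, let $x^{k+1}$ be any point of differentiability within
$\min\{t_k,\eps_k\}$ of $x^k+t_kd^k$ such that
$f(x^{k+1})<f(x^k)-\beta t_k\norm{g^k}$.
\end{enumerate}
{\bf End for}

\noindent\rule{\textwidth}{1pt}
\medskip

The line search is finite because
$\ip{\nabla f(x^k)}{d^k}\le-\norm{g^k}$. The choice in (vii) is possible
because $f$ is continuous and $\cD$ is dense. Every completed iteration
satisfies
\begin{equation}\label{eq:descent}
f(x^{k+1})\le f(x^k)-\beta t_k\norm{g^k}
\qquad\text{and}\qquad\norm{x^{k+1}-x^k}\le2t_k.
\end{equation}

\subsection{Convergence}

\begin{thm}[Convergence; Burke and Lin]\label{thm:main}
Let $f$ satisfy $\cH$. With probability $1$, the GS algorithm does not
stop in line \textup{(ii)}, and one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The algorithm stops at an iterate with $\nabla f(x^k)=0$.
\item $f(x^k)\downarrow-\infty$.
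\item $\inf_k\nu_k>0$, and $x^k$ converges to a point $\bx$ with
\[
\csd f(\bx)=\emptyset\qquad\text{or}\qquad
-\proj_{\csd f(\bx)}(0)\notin\intr(\hcsd f(\bx))^*.
\]
\item $\nu_k\downarrow0$, and $0\in\csd f(\bx)$ at every cluster point
$\bx$ of $\{x^k\}$ at which $f$ is directionally Lipschitz. In particular,
this holds at every cluster point if $f$ is directionally Lipschitz.
\end{enumerate}
For locally Lipschitz $f$, outcome \textup{(c)} is impossible.
\end{thm}

\begin{proof}
The last assertion is Remark~\ref{rem:lip}.

Regard $\omega^k$ as drawn for every $k$, even if the algorithm has
stopped. Given the past, each $x^{k,i}$ is uniform on a ball, so almost
surely all samples lie in $\cD$. The $\omega^k$ are independent and
uniform, so almost surely they visit every nonempty member of a countable
base of $\bB^m$ infinitely often. In that case
\begin{equation}\label{eq:dense}
\text{every point of $\bB^m$ is a cluster point of $\{\omega^k\}$.}
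\end{equation}
Fix a run with these two properties for which (a) and (b) fail. The rest
of the proof is deterministic. By \eqref{eq:descent},
\begin{equation}\label{eq:sum}
\sum_k t_k\norm{g^k}<\infty.
\end{equation}

\emph{Case 1: there are finitely many null steps.}
For large $k$ we have $\eps_k=\bar\eps$ and $\norm{g^k}>\nu_k=\bar\nu$,
with constants $\bar\eps,\bar\nu>0$. Hence $\sum_kt_k<\infty$ by
\eqref{eq:sum}, and $x^k$ converges to some $\bx$ by \eqref{eq:descent}.
To prove (c), suppose to the contrary that $\bx$ is nondegenerate, and let
$p$ be as in Definition~\ref{def:nondeg}.

For $r\in(0,\bar\eps)$, let $V_r$ be the set of tuples
$(z^1,\dots,z^m)\in(\cD\cap B_r(\bx))^m$ such that some convex combination
of the $\nabla f(z^i)$ has norm less than $\norm{p}+r$. This set is open
by $\cH$, and it is nonempty by Lemma~\ref{lem:least} and Carath\'eodory's
theorem. Since $x^k\to\bx$, property \eqref{eq:dense} shows that
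$(x^{k,1},\dots,x^{k,m})\in V_r$ infinitely often. Letting $r\downarrow0$,
we obtain a subsequence $J$ along which all the samples tend to $\bx$ and
$\limsup_{k\in J}\norm{g^k}\le\norm{p}$. By \eqref{eq:half}, we also have
$\liminf_{k\in J}\ip{g^k}{p}\ge\norm{p}^2$. Therefore
\[
\norm{g^k-p}^2=\norm{g^k}^2-2\ip{g^k}{p}+\norm{p}^2\to0
\qquad(k\in J).
\]
It follows that $\norm{p}\ge\bar\nu>0$ and that
$d^k\to\bar d:=-p/\norm{p}$ along $J$. Here $\bar d\in\intr K^*$ and
$\sigma(\bar d)=-\norm{p}$. Apply Lemma~\ref{lem:slope}(b) with
$\bw=\bar d$ and some $a\in(-\norm{p},-\beta\norm{p})$, and fix a trial
stepsize $t=\gamma^j\le\delta$. For large $k\in J$,
\[
f(x^k+td^k)\le f(x^k)+ta<f(x^k)-\beta t\norm{g^k}.
\]
Thus $t_k\ge t$ infinitely often, contrary to $\sum_kt_k<\infty$.

\emph{Case 2: there are infinitely many null steps.}
Now $\nu_k\downarrow0$ and $\eps_k\downarrow0$. To prove (d), suppose that
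$f$ is directionally Lipschitz at a cluster point $\bx$ and that
$0\notin\csd f(\bx)$. Take $c$ and $\delta$ from Lemma~\ref{lem:away}, and
use \eqref{eq:sum} to choose $\ell$ with
\[
\norm{x^\ell-\bx}<\frac\delta3,\qquad\eps_\ell<\frac\delta3,\qquad
\nu_\ell<c,\qquad\frac2c\sum_{i\ge\ell}t_i\norm{g^i}<\frac\delta3.
\]
We show by induction that $\norm{g^k}\ge c$ for all $k\ge\ell$. If
$\norm{g^i}\ge c$ for $\ell\le i<k$, then
$\norm{x^k-x^\ell}\le2\sum_{\ell\le i<k}t_i<\delta/3$. So $x^k$ and its
samples lie in $B_\delta(\bx)$, and Lemma~\ref{lem:away} gives
$\norm{g^k}\ge c$. Since $c>\nu_\ell$, there is no null step from
iteration $\ell$ on, a contradiction.
\end{proof}

\begin{rem}
Outcome (c) in \cite[Theorem 5]{BL21} allows the further alternative
$0\in\csd f(\bx)$. Omitting it makes the statement slightly stronger, and
is the reason that the Lipschitz case needs no separate proof.
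\end{rem}

The following example plays no part in the proof. It shows that $\cH$
alone does not give stationarity in (d).

\begin{example}\label{ex:needed}
On $\R^2$, let
\[
f(\xi,\eta):=\min\{|\xi|^{1/4},\ 2|\xi|^{1/4}-|\eta|^{1/2}\}.
\]
Then $\cH$ holds with $\cD=\{\xi\ne0,\ |\xi|\ne\eta^2\}$, and
$f=|\xi|^{1/4}$ outside the set $S:=\{|\xi|\le\eta^2\}$.

We first check that $\csd f(0)=\emptyset$. Let $(v,-1)$ be a regular
normal to $E$ at a point $(z,\mu)$, where $z=(\xi,\eta)$. Then
$\ip{v}{w}$ is at most the one-sided derivative of $f$ at $z$ in the
direction $w$, whenever that derivative exists. For $\xi\ne0$, the
direction $(-\sgn\xi,0)$ gives $\norm{v}\ge\frac14|\xi|^{-3/4}$. For
$\xi=0\ne\eta$, the direction $(0,\sgn\eta)$ gives
$\norm{v}\ge\frac12|\eta|^{-1/2}$. At $z=0$ no such $v$ exists, since the
derivative in the direction $(0,1)$ is $-\infty$. So every limit of
regular normals at points tending to the origin has last coordinate zero,
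and $\csd f(0)=\emptyset$.

Now run the algorithm with $m=3$, $\beta=\frac13$,
$\gamma=\theta_\eps=\theta_\nu=\frac12$, $\nu_0=1$,
$x^0=(\frac23 2^{-j},0)$ and $\eps_0=\frac13 2^{-j}$, where $j\ge7$ is an
integer. Let $\tau\le\infty$ be the first iteration with a sample in $S$.
Suppose that $k<\tau$ and that $x^k=(\xi_k,0)$ with
$\frac32|\xi_k|\in\{1,\frac12,\frac14,\dots\}$, as is the case for $x^0$.
All the gradients in (iii) are then parallel to the $\xi$-axis. If some
sample lies across the $\eta$-axis from $x^k$, then $g^k=0$ and the step
is null. If the step is not null, then $d^k=(-\sgn\xi_k,0)$ and
$\norm{g^k}\le\frac14|\xi_k|^{-3/4}$. The trial stepsizes $t\ge3|\xi_k|$
increase $f$, while $t=\frac32|\xi_k|$ is accepted because
$1-2^{-1/4}>\frac18$. Thus $x^{k+1}=(-\xi_k/2,0)$. By induction, each
iteration before $\tau$ halves either $\eps_k$ or $|\xi_k|$ and leaves the
other unchanged.

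Put $\Phi_k:=\eps_k+|\xi_k|$ for $k\le\tau$, and $\Phi_k:=0$ for $k>\tau$.
This sequence is nonincreasing, and $\Phi_0=2^{-j}$. Given the past and
$k\le\tau$, the first coordinate of $(\sgn\xi_k)\,\omega^{k,1}$ is below
$-\frac12$ with probability $\frac13-\frac{\sqrt3}{4\pi}>\frac16$. In that
event, either $k=\tau$, or the step is null, or $|\xi_k|>\eps_k/2$. In
each case $\Phi_k-\Phi_{k+1}\ge\eps_k/4$. Summing expectations gives
\[
\mathbb{E}\sum_{k\le\tau}\eps_k\le24\cdot2^{-j}.
\]
For $k\le\tau$, the set $S\cap(x^k+\eps_k\bB)$ lies in
$[-\eps_k^2,\eps_k^2]\times[-\eps_k,\eps_k]$. So the conditional
probability that $\tau=k$ is at most $12\eps_k/\pi<4\eps_k$, and
\[
\mathbb{P}(\tau<\infty)\le96\cdot2^{-j}<1.
\]
Almost surely on $\{\tau=\infty\}$ we have $\sum_k\eps_k<\infty$, and
hence $\nu_k\downarrow0$. On these runs $\xi_k\to0$ as well. Otherwise all
late steps would be null steps at one point $x$, and $g^k$ would tend to
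$\nabla f(x)\ne0$ although $\norm{g^k}\le\nu_k$.

Thus, with probability at least $1-96\cdot2^{-j}$, the run is infinite,
$f(x^k)\downarrow0$, $\nu_k\downarrow0$ and $x^k\to0$, and yet
$0\notin\csd f(0)$.
\end{example}

\section{Concluding Remarks}\label{sec:remarks}

Approximating only the least norm subgradient shortens the proof, and
under $\cH$ one cannot in general approximate more. Drusvyatskiy, Ioffe
and Lewis \cite[Section 3]{DIL15} point out that the gradients of the
Cantor function $\kappa$ do not generate its Clarke subdifferential.
Extend $\kappa$ by constants to $\R$ and put $f(x):=x+\kappa(x)$. This
function is directionally Lipschitz and satisfies $\cH$, with $f'=1$ off
the Cantor set. The origin is nondegenerate and $\csd f(0)=[1,\infty)$, so
the gradients recover $p=1$ and nothing else. In particular, absolute
continuity on line segments cannot be removed from the representation
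formula of \cite[Corollary 6.1]{BLO02} in the way stated in
\cite[Theorem 3]{BL21}. Lemma~\ref{lem:least} does not need absolute
continuity, because Lebesgue's inequality has the required sign for
directions near $-p$.

Property \eqref{eq:dense} also settles a probabilistic point. The set of
good samples depends on the random limit $\bx$, which may have uncountably
many possible values. Boskos, Cort\'es and Mart\'inez \cite{BCM25} drew
attention to this and dealt with it by a countable cover of the possible
limits. The event \eqref{eq:dense} involves neither $f$ nor the iterates,
so it serves for all limits at once.

We have not addressed the questions raised in \cite[Section 4]{BL21} about
when outcome (c) occurs and whether a different search direction can
prevent it.

\end{document}
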